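# The Rate of Incremental Constraint Projection Can Depend Arbitrarily on the Number of Sampled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the incremental constraint projection method (ICPM) and the two extensions of Liu, Gu and Wang that sample $M$ constraints per step: ICAPM, which averages the projections, and MDPM, which uses the most distant set. We assume a strongly convex objective, exact gradients, linearly regular constraints and polynomially decaying step sizes.

For step sizes of order $1/k$, the known bounds are $O(1/k)$, with constants that do not worsen as $M$ grows. We show that the actual errors follow no such ordering. Assign any exponent $\beta\in(1,2]$ to each of finitely many schemes. Then there is one problem on which every scheme has mean squared error of exact order $k^{-\beta}$, with its own $\beta$. There is also a problem in $\mathbb R^4$ on which ICPM has error of order $k^{-2}$, while both extensions, sampling with replacement, have error of order $1/(k\log^2k)$ for every $M\ge2$.

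For stability, we show that one sample per step keeps the squared error below a large enough multiple of the step size forever, with high probability. We also find the exact worst-case tail exponent of the error. It is the same for averaging and for the max-distance rule.

## 1 Introduction

Consider the problem
$$\min_x F(x)\quad\text{s.t.}\quad x\in X=\bigcap_{i=1}^m X_i, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R$ is strongly convex and the sets $X_i$ are closed and convex. ICPM [3, 4] follows each gradient step with a projection onto one random $X_i$. Liu, Gu and Wang [1] sample $M$ sets instead, and either average the projections (ICAPM) or project onto the most distant set (MDPM). Their analysis has two conclusions.

- **Rate.** Every scheme has mean squared error $O(1/k)$, and MDPM improves the constant in this bound.
- **Stability.** With exact gradients and sampling with replacement, the squared error stays in an $O(1/k)$ envelope with high probability if $M$ grows with the time horizon. For ICAPM, the expected time to leave the envelope is at least linear in $M$.

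Later analyses of multi-constraint sampling [2, 5, 6] also give upper bounds whose constants improve with $M$. So do analyses of the sampling Kaczmarz–Motzkin method for linear systems [7, 8]. Greedy choices are known to lose in some other settings, such as ordering subspaces [9] and selecting columns [10]. We know of no earlier example in which $M$ changes the polynomial order of convergence for (1).

We determine how far the two conclusions can be improved when gradients are exact.

**Rate.** For smooth $F$, the mean squared error is at most of order $\alpha_k$, the step size. Apart from a degenerate case, it cannot be $o(\alpha_k^2)$ (Proposition 1). Theorem 1 shows that any finite list of schemes can be given arbitrary rates $\alpha_k^\beta$, $1<\beta\le2$, on a single problem. For example, MDPM can be fast exactly for the prime $M\le100$, while ICAPM is fast exactly for the other $M\le100$ except $M=1$. Theorem 2 gives one problem on which every $M\ge2$ is slower than $M=1$ by nearly the largest possible factor. The form of Theorem 1 is inspired by the result that GMRES can follow any nonincreasing convergence curve [11], but the constructions are unrelated.

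**Stability.** Theorem 3 and Corollary 1 show that, for a large enough envelope constant, the exit time is infinite with high probability already for $M=1$. Theorem 4 shows that our tail exponent is exact. With gradient noise, time-uniform bounds generally need a factor $\log\log k$ [12]; constraint sampling does not. Exponential concentration on the scale $\alpha_k$ was proved in [13] for projected stochastic approximation under a sharpness condition. Here the constraints are sampled and sharpness is not assumed.

Section 2 describes the algorithms and Section 3 gives the assumptions. Section 4 treats the convergence rate, Section 5 treats stability, and Section 6 concludes.

## 2 Algorithms

Let $\Pi_Y$ denote projection onto $Y$, and let $G(x)\in\partial F(x)$ be a fixed selection. Iteration $k$ computes
$$y_{k+1}=x_k-\alpha_kG(x_k)$$
and draws $M$ of the sets uniformly, independently of the past. Sampling is with replacement unless stated otherwise.

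- **ICAPM($M$)** takes $x_{k+1}$ to be the average of the $M$ projections of $y_{k+1}$.
- **MDPM($M$)** projects $y_{k+1}$ onto the sampled set farthest from $x_k$.

A *scheme* is one of these methods with a fixed $M$. For $M=1$ both are ICPM.

Ties in MDPM are left unspecified in [1]. We break them in favor of the set farthest from $y_{k+1}$. The version in [2] ranks the sets by distance from $y_{k+1}$ alone. All our results hold for both versions.

## 3 Assumptions and Preliminaries

Let $x^*$ solve (1). Write $d(x)=\operatorname{dist}(x,X)$, $d_k=d(x_k)$ and $e_k=\|x_k-x^*\|$. Let $\mathscr F_k$ be generated by the samples drawn before iteration $k$, and let $\mathbf E_k=\mathbf E[\,\cdot\mid\mathscr F_k]$. The $L^p$ norm of a random variable is $\|\cdot\|_p$.

Constants $c,C>0$ may depend on the problem, the scheme, the step sizes and $x_0$, but not on $k$. "For large $k$" means from a deterministic index on, and $\asymp$ means equality up to such constants for large $k$.

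**Assumption 1**

(a) $F$ is $\sigma$-strongly convex and $\|G(x)\|\le C(1+\|x\|)$.

(b) $X\ne\emptyset$, and $d^2(x)\le\eta\max_i\operatorname{dist}^2(x,X_i)$ for all $x$.

(c) $\alpha_k=R(k+1)^{-a}$ with $R>0$ and $0<a\le1$. If $a=1$, then $\sigma R\ge2$.

Part (c) gives, for large $k$,
$$(1-\sigma\alpha_k/2)\,\alpha_k\le\alpha_{k+1}\le\alpha_k. \tag{2}$$

We often use the following fact, which is proved by induction. Let $b_k\in(0,1]$, $\omega_k>0$ and $c<1$. If for large $k$
$$v_{k+1}\le(1-b_k)v_k+Cb_k\omega_k\quad\text{and}\quad\omega_{k+1}\ge(1-cb_k)\omega_k,\qquad\text{then } v_k=O(\omega_k). \tag{3}$$

By optimality there is $G^*\in\partial F(x^*)$ with $\langle G^*,x-x^*\rangle\ge0$ on $X$. Put $B=\|G^*\|$. Let $q$ be the probability that a given set is missed in one iteration. Thus $q=(1-1/m)^M$ with replacement and $q=1-M/m$ without.

The next lemma is a version of the standard recursions in [1, 4].

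**Lemma 1 (Basic Recursions)** *Under Assumption 1, there is a constant $A$ with $\|G(x_k)\|\le A$ for all $k$, and*
$$e_{k+1}^2\le(1-2\sigma\alpha_k)e_k^2+2B\alpha_kd_k+A^2\alpha_k^2, \tag{4}$$
$$d_{k+1}\le(1-c_0I_k)d_k+A\alpha_k. \tag{5}$$
*Here $c_0=1/(2\eta M)$, $I_k\in\{0,1\}$ and $P(I_k=0\mid\mathscr F_k)=q$. In particular, $\mathbf E e_k^2=O(\alpha_k)$.*

**Proof** We have $e_{k+1}\le\|y_{k+1}-x^*\|$ and $\langle G(x_k),x_k-x^*\rangle\ge\sigma e_k^2-Bd_k$. This gives (4) with $\|G(x_k)\|$ in place of $A$. Since $d_k\le e_k$, it follows that $e_{k+1}^2\le(1-\sigma\alpha_k)e_k^2+C\alpha_k$ for large $k$. So the iterates are bounded by a constant, and $A$ exists.

For closed convex $Y\supset X$ we have $d^2(\Pi_Yx)\le d^2(x)-\operatorname{dist}^2(x,Y)$. Fix a set farthest from $x_k$, and let $I_k$ indicate that it is sampled. If $I_k=1$, the scheme gives weight at least $1/M$ to a set $Y$ with $d(\Pi_Yx_k)\le(1-\frac1{2\eta})d_k$. Convexity of $d$ and nonexpansiveness of projections give (5). For the version of MDPM in [2], use $y_{k+1}$ in place of $x_k$.

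Finally, (3) applied to (5) gives $\mathbf Ed_k=O(\alpha_k)$, and then (3) applied to (4) gives the last claim. ∎

Call $\psi:(0,1]\to(0,\infty)$ an *admissible rate* if $\psi$ is nondecreasing, $\psi(\alpha)/\alpha^2$ is nonincreasing, and $\int_0^1\psi(\alpha)\alpha^{-2}d\alpha<\infty$. Examples are $\alpha^\beta$ for $1<\beta\le2$, and $\alpha/(2+\log(1/\alpha))^2$.

**Lemma 2 (Smoothing)** *For admissible $\psi$ there is a smooth $r:(0,\infty)\to(0,1]$ such that:*

- *$r^2$ and $\psi$ agree up to constant factors on $(0,1]$;*
- *$r$ is nondecreasing and $r(z)/z$ is nonincreasing;*
- *$|zr'(z)|+|z^2r''(z)|\le Cr(z)$;*
- *$\int_0^\infty r^2(z)z^{-2}dz<\infty$, and $r^2(z)=o(z)$ as $z\to0$.*

**Proof** Let $r_0(z)=\sqrt{\psi(\min(z,1))/\psi(1)}$. Put $r(z)=\int r_0(z\tau)\chi(\tau)d\tau$, where $\chi$ is a smooth probability density supported in $[1,2]$. Then $r_0\le r\le2r_0$, and both monotonicity properties are inherited. The derivative bounds follow by moving the derivatives onto $\chi$. Lastly, $r^2(z)/(2z)\le\int_z^{2z}r^2(\tau)\tau^{-2}d\tau\to0$. ∎

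In particular, $r(D)\le r(\alpha)(1+D/\alpha)$ for all $D,\alpha>0$. We set $r(0)=0$.

## 4 Convergence Rate

We first find the range of possible rates (Section 4.1). We then build a family of problems (Section 4.2), compute the error on them (Sections 4.3 and 4.4), and choose their parameters (Section 4.5).

### 4.1 The Range of Possible Rates

**Proposition 1** *Let Assumption 1 hold and let $\nabla F$ be Lipschitz. If $v=-\nabla F(x^*)$ is normal to every $X_i$ at $x^*$, then every scheme has $e_{k+1}\le(1-\sigma\alpha_k)e_k$ for large $k$. Otherwise every scheme has, for large $k$,*
$$c\alpha_k^2\le\mathbf Ee_k^2+\mathbf Ee_{k+1}^2\le C\alpha_k.$$

**Proof** For small $\alpha$, the map $x\mapsto x-\alpha\nabla F(x)$ contracts by the factor $1-\sigma\alpha$. In the first case, its composition with each $\Pi_{X_i}$ fixes $x^*$.

In the second case, choose $i$ and $p\in X_i$ with $\langle v,p-x^*\rangle>0$. The point $p_\alpha=\Pi_{X_i}(x^*+\alpha v)$ tends to $x^*$ as $\alpha\to0$, and
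$$\alpha\langle v,p-p_\alpha\rangle\le\langle p_\alpha-x^*,p-p_\alpha\rangle.$$
Hence $\|p_\alpha-x^*\|\ge c\alpha$ for small $\alpha$. With probability $m^{-M}$ all the samples are $X_i$, and then $e_{k+1}\ge c\alpha_k-e_k$. This gives the lower bound. The upper bound is Lemma 1. ∎

### 4.2 A Family of Problems

Fix admissible rates $\psi_1,\dots,\psi_J$, with functions $r_j$ from Lemma 2. Fix also test functions $\varphi_1,\dots,\varphi_J\in C_c^\infty(0,\infty)$. The variables are
$$x=(t,w)\in\mathbb R^{J+3},\qquad w=(s,z,u_1,\dots,u_J),$$
and the objective is
$$F(x)=\tfrac12\|x-b\|^2,\qquad b=(1,1,1,0,\dots,0).$$

For $z>0$ and $v\ge0$, define
$$f_j(s,z,v)=r_j(z)\,\varphi_j(s/z)\Big(1-\frac v{r_j(z)}\Big)_+^2,\qquad g_j(s,z,v)=\frac{r_j^2(z)}3\,\varphi_j(s/z)\Big(1-\frac v{r_j(z)}\Big)_+^3.$$
Set both to zero for $z\le0$. Then $\partial_vg_j=-f_j$.

Let $H_j$ be the $C^1$ function that vanishes on $(-\infty,0]$ and has $H_j''(s)=r_j^2(s)/s^2$ for $s>0$. By Lemma 2 it exists and has a bounded derivative. With $Q(v)=\sqrt{1+v^2}-1$, define on $\{u\ge0\}$
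$$h(w)=\sum_{j=1}^J\Big[g_j(s,z,u_j)+K\big(H_j(s)+H_j(z)+Q(u_j)\big)\Big].$$

**Lemma 3 (Convexity)** *For $K$ large enough, $h$ is convex and $C^1$, $\nabla h$ is bounded, $h(0)=0$ and $\nabla h(0)=0$. Moreover, $\partial_sh=0$ where $s\le0$, and $\partial_zh=0$ where $z\le0$.*

**Proof** Consider one summand and drop $j$. Where $g\neq0$, the ratio $s/z$ lies in a fixed compact subset of $(0,\infty)$, and $v\le r(z)\le1$.

By Lemma 2, a derivative of $g$ of order at most two, taken $i$ times in $(s,z)$ and $l$ times in $v$, is $O(r(z)^{2-l}z^{-i})$. Since $r^2(z)=o(z)$, the function $g$ is $C^1$ also at $s=z=0$, where its gradient vanishes. Its gradient is bounded.

For $z>0$, the Hessian form of $g$ is at least
$$-C\big[(r(z)/z)^2(ds^2+dz^2)+dv^2\big].$$
On the support of $g$ we have $r(z)/z\le Cr(s)/s$ and $Q''(v)\ge2^{-3/2}$. So for large $K$ the summand has a positive semidefinite Hessian on $\{s>0,z>0\}$.

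Near every other point with $(s,z)\ne0$, $g$ vanishes identically. Thus the summand is locally convex off $\{s=z=0\}$. Segments avoiding this set are dense, so the summand is convex by continuity. The remaining claims follow from the definitions. ∎

In particular, $h\ge0$. Define three nested closed convex sets:
$$A_3=\{u\ge0,\ t+h(w)\le0\},\qquad A_2=A_3\cap\{z\le0\},\qquad A_1=A_2\cap\{s\le0\}.$$
The list $X_1,\dots,X_m$ consists of $2m/3$ copies of $A_1$, $\delta m$ copies of $A_3$, and copies of $A_2$ for the rest. Here $\delta\in(0,1/4]$ is rational.

Then $X=A_1$, so Assumption 1 holds with $\sigma=\eta=1$. Also $0\in X\subset\{t,s,z\le0\}$, so $x^*=0$.

**The schemes on these problems.** Since the sets are nested, MDPM projects onto the smallest sampled set. Hence every scheme has the form
$$x_{k+1}=\sum_{i=1}^3\pi_k^i\,p_k^i,\qquad p_k^i=\Pi_{A_i}y_{k+1},$$
where the weight vectors $\pi_k$ are i.i.d. Put
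$$\xi_k=\pi_k^2+\pi_k^3,\qquad\zeta_k=\pi_k^3,\qquad\bar\zeta=\mathbf E\zeta_k.$$
Then $\mathbf E\xi_k\le1/3$ and $\bar\zeta\le\delta$. Define
$$S=1+\xi_0+\xi_0\xi_1+\xi_0\xi_1\xi_2+\cdots,\qquad\mu_j=\mathbf E\varphi_j(S). \tag{6}$$
The law of $S$ depends on the scheme, but not on $\delta$.

**Idea of the construction.** At a projection onto $A_3$, the coordinate $z$ is close to $\alpha_k$, and $s$ is distributed roughly as $\alpha_kS$. The ratio $s/z$ therefore reveals which scheme is running. The boundary of $A_3$ is tilted in the direction $u_j$ by about $r_j(\alpha_k)\varphi_j(s/z)$. If $\mu_j>0$, the projections push $u_j$ out to a distance of order $r_j(\alpha_k)$. If $\mu_j<0$, they hold it near zero.

To choose $\delta$ we need one estimate. For $\alpha>0$, $z,v,v'\ge0$ and $z'\ge\alpha$,
$$|f_j(s,z,v)-f_j(s',z',v')|\le C_*\Big[\frac{r_j(\alpha)}\alpha\big(|s-s'|+|z-z'|\big)+|v-v'|\Big], \tag{7}$$
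where $C_*$ depends only on the $\varphi_j$ and $r_j$. Indeed, on $\{z\ge\alpha/2\}$ the derivatives of $f_j$ in $(s,z)$ are $O(r_j(\alpha)/\alpha)$, and the derivative in $v$ is $O(1)$. If $z<\alpha/2$, both values of $f_j$ are $O(r_j(\alpha)z'/\alpha)$, and $z'\le2|z-z'|$.

From now on we fix $\delta\le1/(20C_*)$. This choice does not depend on the scheme. Sections 4.3 and 4.4 apply to any scheme with $\bar\zeta>0$.

### 4.3 Moment Bounds

Write $y_{k+1}=(\hat t_k,\hat w_k)$ and $p_k^i=(t_k^i,w_k^i)$, and label the coordinates of $\hat w_k$ and $w_k^i$ in the same way. Put $D_k=d(y_{k+1})$.

Let $\Omega_i$ be the set of $w$ satisfying the sign constraints of $A_i$. Then $w_k^i$ minimizes $\|w-\hat w_k\|^2+(\hat t_k+h(w))_+^2$ over $\Omega_i$. Hence
$$\lambda_k^i=(\hat t_k+h(w_k^i))_+,\qquad t_k^i=\hat t_k-\lambda_k^i,\qquad w_k^i=\Pi_{\Omega_i}\big(\hat w_k-\lambda_k^i\nabla h(w_k^i)\big). \tag{8}$$
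Since $X\subset A_i$, both $\|p_k^i-y_{k+1}\|$ and $d(p_k^i)$ are at most $D_k$. Therefore $\lambda_k^i,s_k^i,z_k^i\le D_k$.

For $\alpha_k\le1$ we have
$$\|x_{k+1}\|\le\|y_{k+1}\|\le(1-\alpha_k)\|x_k\|+\sqrt3\alpha_k.$$
So for large $k$, $\|x_k\|\le2$ and $\|y_{k+1}-x_k\|\le4\alpha_k$. Also $x_k\in A_3$ for $k\geq1$, so $u_k\ge0$ and $t_k\le0$.

By (8) and Lemma 3, $s_k^i<0$ implies $s_k^i=\hat s_k$. Thus the negative part of $s_k$ falls by at least $\alpha_k$ per step until it vanishes. The same holds for $z_k$. Hence for large $k$,
$$s_k,z_k\ge0,\qquad s_k^1=z_k^1=z_k^2=0.$$

Fix $j$ and drop it from $u,r,f,\varphi,\mu$. Put $f_k^i=f(s_k^i,z_k^i,u_k^i)$. Then (8) gives
$$u_k^i=\big((1-\alpha_k)u_k+\lambda_k^if_k^i-K\lambda_k^iQ'(u_k^i)\big)_+, \tag{9}$$
where $f_k^1=f_k^2=0$, $|f_k^3|\le Cr(D_k)$ and $0\le Q'(v)\le v$.

**Lemma 4 (Moments)** *For every $p\ge1$, the $L^p$ norms of $D_k,t_k,s_k,z_k$ are $O(\alpha_k)$, and $\|u_k\|_p=O(r(\alpha_k))$. Moreover, $\mathbf Ez_k\ge c\alpha_k$ for large $k$.*

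**Proof** Since $p_k^1\in X$ and $d$ is convex,
$$D_{k+1}\le\xi_kD_k+4\alpha_k. \tag{10}$$
Here $\xi_k$ is independent of $D_k$, and $\|\xi_k\|_p\le3^{-1/p}$. So (3) gives the bound for $D_k$, and hence for $s_k$ and $z_k$.

By (9), $u_k^i\le(1-\alpha_k)u_k+CD_kr(D_k)$. The last term has $L^p$ norm $O(\alpha_kr(\alpha_k))$. Also $r(\alpha_{k+1})\ge(1-\alpha_k/2)r(\alpha_k)$. So (3) gives the bound for $u_k$, and also for $u_k^i$.

Let $\bar h_k=\max_ih(w_k^i)$. We have $h(w)\le C(s_++z_++\|u\|^2)$ and $r_j^2(\alpha)=O(\alpha)$ for every $j$. Hence $\|\bar h_k\|_p=O(\alpha_k)$. From $-t_k^i=\max(-\hat t_k,h(w_k^i))$ and (2), the variable $T_k=-t_k/\alpha_k\geq0$ satisfies
$$T_{k+1}\le\max(T_k-1,\ 2\bar h_k/\alpha_k).$$
Iterate this inequality and apply Markov's inequality. For large $k$, every $p>1$ and $\tau\ge1$, we get
$$P(T_k>\tau)\le C_p\sum_{l\ge0}(\tau+l)^{-p}.$$
So all moments of $T_k$ are bounded.

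Finally, $z_{k+1}=\zeta_kz_k^3$ and $z_k^3\ge\alpha_k-D_k\|\nabla h(w_k^3)\|$. The factor $\|\nabla h(w_k^3)\|$ is bounded and tends to zero in probability. Hence $\mathbf Ez_{k+1}\ge(\bar\zeta-o(1))\alpha_k$. ∎

### 4.4 The Drift of the Slow Coordinates

We average over blocks of iterations, as is usual in stochastic approximation [14]. For large $k$, put
$$\alpha=\alpha_k,\quad\bar r=r(\alpha),\quad L=\lceil\alpha^{-1/4}\rceil,\quad\gamma=L\alpha,\quad U=u_k+\bar r.$$
By Lemma 4, the event
$$\mathcal G_k=\{D_k+|t_k|\le\alpha^{63/64},\ \|x_k\|\le\alpha^{1/4}\}$$
fails with probability $O(\alpha^p)$ for every $p$.

Sums over $\ell$ below run over $k\le\ell<k+L$. Define
$$\Delta_\ell=1+D_\ell/\alpha,\qquad N=L^{-1}\sum_\ell\Delta_\ell^2.$$

**Lemma 5 (One Block)** *For large $k$, the following hold on $\mathcal G_k$.*

*(a) $\mathbf E_kN^8\le C$. For $k\le\ell\le k+L$, we have $u_\ell\le u_k+C\gamma\bar rN$ and $|u_\ell-u_k|\le C\gamma UN^2$.*

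*(b) If $\mu\ge1$, then $\mathbf E_ku_{k+L}\ge(1-C\gamma)u_k+\frac12\gamma\bar\zeta\bar r$.*

*(c) If $\mu\le-1$, then $\mathbf E_ku_{k+L}^4\le(1-\frac52\gamma)u_k^4+C\gamma\alpha^4$.*

**Proof** All $O$ and $o$ bounds below are uniform on $\mathcal G_k$. For variables $V_\ell$ indexed by the block, write
$$[V]_p=\Big(L^{-1}\sum_\ell\mathbf E_k|V_\ell|^p\Big)^{1/p}.$$

The iterates and projections in the block have norm at most $\alpha^{1/4}+2\gamma$. So there is a deterministic $\varepsilon=\varepsilon_k\to0$ that bounds this radius, the norm of $\nabla h$ on the ball of this radius, and $|\alpha_\ell/\alpha-1|$.

*Proof of (a).* By (10), the conditional $L^{16}$ norm of $D_\ell$ is at most $3^{-(\ell-k)/16}D_k+C\alpha$. Since $(D_k/\alpha)^{16}\le L$, we get $[\Delta]_{16}\le C$. Jensen's inequality gives $\mathbf E_kN^8\le C$.

By (9), one step raises $u$ by at most $CD_\ell r(D_\ell)\le C\alpha\bar r\Delta_\ell^2$. It lowers $u$ by at most this amount plus $C\alpha\Delta_\ell\max_i\max(u_\ell,u_\ell^i)$. Summing over the block proves (a). The same bounds hold for $u_\ell^i$.

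*The multipliers.* Let $\nu_\ell=-t_\ell-h(w_\ell)\ge0$ be the slack in the curved constraint. The points $w_\ell^i$ and $w_{\ell+1}$ are within $4\alpha\Delta_\ell$ of $w_\ell$. Therefore (8) gives
$$\lambda_\ell^i=(\alpha-\nu_\ell)_++O(\varepsilon\alpha\Delta_\ell),\qquad\nu_{\ell+1}=\nu_\ell-\min(\alpha,\nu_\ell)+O(\varepsilon\alpha\Delta_\ell).$$
Telescoping yields
$$\sum_\ell|\lambda_\ell^3-\alpha|\le\nu_k+C\varepsilon\alpha\sum_\ell\Delta_\ell.$$
Since $\nu_k\le|t_k|=o(\gamma)$, we obtain $[\lambda^3/\alpha-1]_1=o(1)$. Moreover, $|\lambda_\ell^3/\alpha-1|\le\Delta_\ell$ and $|f_\ell^3|\le C\bar r\Delta_\ell$. By Cauchy–Schwarz,
$$[(\lambda^3/\alpha-1)f^3]_1\le C\bar r\,[\lambda^3/\alpha-1]_1^{1/2}\,[\Delta]_3^{3/2}=o(\bar r). \tag{11}$$

*The coordinates $s$ and $z$.* Define
$$S_k=Z_k=1,\qquad S_{\ell+1}=1+\xi_\ell S_\ell,\qquad Z_{\ell+1}=1+\zeta_\ell Z_\ell.$$
By (8), $\hat s_{\ell+1}=\alpha+\xi_\ell\hat s_\ell+O(\varepsilon\alpha\Delta_\ell)$. So $\mathcal E_\ell=|\hat s_\ell/\alpha-S_\ell|$ satisfies
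$$\mathcal E_{\ell+1}\le\xi_\ell\mathcal E_\ell+C\varepsilon\Delta_\ell,\qquad\mathcal E_k\le\Delta_k=o(L).$$
Taking expectations and summing gives $[\mathcal E]_1=o(1)$. Since $s_\ell^3=\hat s_\ell+O(\varepsilon\alpha\Delta_\ell)$, we have $[s^3/\alpha-S_\bullet]_1=o(1)$. In the same way, $[z^3/\alpha-Z_\bullet]_1=o(1)$. With (7) and (a), this gives
$$[f^3-f(\alpha S_\bullet,\alpha Z_\bullet,u_k)]_1=o(U). \tag{12}$$

*The mean push.* By (7), replacing $Z_\ell$ by $1$ changes $f(\alpha S_\ell,\alpha Z_\ell,u_k)$ by at most $C_*\bar r(Z_\ell-1)$. The conditional mean of this bound is at most $2C_*\delta\bar r\le\bar r/10$. Also,
$$f(\alpha S_\ell,\alpha,u_k)=\bar r\varphi(S_\ell)(1-u_k/\bar r)_+^2,$$
and $\mathbf E_k\varphi(S_\ell)\to\mu$ as $\ell-k\to\infty$.

Let $\Phi=\sum_\ell\zeta_\ell\lambda_\ell^3f_\ell^3$. The product $\lambda_\ell^3f_\ell^3$ is $\mathscr F_\ell$-measurable, and $\zeta_\ell$ is independent of $\mathscr F_\ell$. So (11) and (12) give
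$$\Big|\gamma^{-1}\mathbf E_k\Phi-\bar\zeta\bar r\mu(1-u_k/\bar r)_+^2\Big|\le\bar\zeta\bar r/10+o(U). \tag{13}$$

*Proof of (b).* Dropping the positive part in (9) and using (a),
$$u_{k+L}\ge u_k+\Phi-C\gamma N(u_k+\gamma\bar rN).$$
Take conditional expectations. Then (b) follows from (13) and the inequality $\mu(1-v)_+^2\ge1-2v$.

*Proof of (c).* Let $Y=\Phi-\sum_\ell\alpha_\ell u_\ell$. If $(1-\alpha_\ell)u_\ell+\lambda_\ell^3f_\ell^3\ge0$ throughout the block, then (9) gives $u_{k+L}\le u_k+Y$. Otherwise $u_{\ell+1}\le CD_\ell r(D_\ell)$ for some $\ell$, and then $u_{k+L}\le C\gamma\bar rN$. In both cases,
$$u_{k+L}^4\le(u_k+Y)^4+C(\gamma\bar rN)^4.$$

By (a), $\mathbf E_kY^4\le C(\gamma U)^4$. For $v\ge0$ we have $v/4+(1-v)_+^2\ge1/5$. So (13) and (a) give
$$\mathbf E_kY\le\gamma\big(-\tfrac34u_k-\tfrac1{10}\bar\zeta\bar r+o(U)\big)\le-\gamma\big(\tfrac23u_k+\tfrac1{20}\bar\zeta\bar r\big).$$
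Expanding the fourth power, we get for large $k$
$$\mathbf E_ku_{k+L}^4\le(1-\tfrac52\gamma)u_k^4-\tfrac15\bar\zeta\gamma\bar r\,u_k^3+C(\gamma\bar r)^2u_k^2+C(\gamma\bar r)^4.$$
The two middle terms sum to at most $C(\gamma\bar r)^4$, whatever the value of $u_k\ge0$. Finally, $\gamma^3\bar r^4=O(\alpha^{9/4}\alpha^2)=O(\alpha^4)$. ∎

**Proposition 2 (Exact Order of the Error)** *Suppose a scheme has $\bar\zeta>0$ and $|\mu_j|\ge1$ for every $j$. Then for every $x_0$ and all step sizes in Assumption 1(c),*
$$\mathbf Ee_k^2\asymp\alpha_k^2+\sum_{j:\ \mu_j>0}\psi_j(\alpha_k).$$

**Proof** By Lemma 4, $\mathbf E(t_k^2+s_k^2+z_k^2)\asymp\alpha_k^2$. It remains to treat each $u_j$. Split time into consecutive blocks as in Lemma 5; the sum of their values of $\gamma$ diverges. Since $u_k\le2$, the complement of $\mathcal G_k$ contributes only $O(\alpha^p)$, for any $p$, to the estimates below.

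Suppose $\mu\ge1$. Part (b) gives
$$\mathbf Eu_{k+L}\ge(1-C\gamma)\mathbf Eu_k+\tfrac14\gamma\bar\zeta\bar r.$$
Since $r(\alpha_k)$ is nonincreasing, $\mathbf Eu_k\ge c\,r(\alpha_k)$ at all late block endpoints. Inside a block, (a) changes this mean by $o(\bar r)$. Together with Lemma 4, we get $\mathbf Eu_k^2\asymp\psi(\alpha_k)$.

Suppose $\mu\le-1$. By (2), $\alpha_{k+L}^4\ge(1-2\gamma)\alpha^4$. So (c) and (3) give $\mathbf Eu_k^4=O(\alpha_k^4)$ at block endpoints. Part (a) extends this to all times, because $\gamma\bar r=o(\alpha)$. Hence $\mathbf Eu_k^2=O(\alpha_k^2)$. ∎

### 4.5 Prescribing the Rates

**Theorem 1 (Arbitrary Dependence on the Scheme)** *Fix $\bar M\ge1$. Assign an admissible rate $\psi_{\mathcal A}$ to each of the $2\bar M-1$ schemes $\mathcal A$ with $M\le\bar M$. Then there is a problem (1) in $\mathbb R^{2\bar M+2}$, with $F(x)=\frac12\|x-b\|^2$ and $\eta=1$, on which every such scheme satisfies*
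$$\mathbf E\|x_k-x^*\|^2\asymp\psi_{\mathcal A}(\alpha_k).$$
*This holds for every $x_0$, for all step sizes in Assumption 1(c), and for sampling with or without replacement.*

**Proof** First sample with replacement. We claim that the laws of $S$ under these schemes are linearly independent.

For MDPM($M$), including ICPM, $\xi$ is Bernoulli with mean $3^{-M}$. So
$$P(S=l)=(1-3^{-M})\,3^{-M(l-1)},\qquad l=1,2,\dots \tag{14}$$
For ICAPM($M$), $M\xi$ is binomial with parameters $M$ and $1/3$. Hence $S$ has an atom at $1+1/M$, and it has no mass in $(1,1+1/M)$.

Suppose a linear combination of the laws vanishes. If it involves ICAPM($M$) with $M\ge2$, take the largest such $M$. No other law in the combination charges the point $1+1/M$, which is a contradiction. The remaining laws (14) are independent by the Vandermonde determinant. This proves the claim.

It follows that the linear map $\varphi\mapsto(\mathbf E_{\mathcal A}\varphi(S))_{\mathcal A}$ sends $C_c^\infty(0,\infty)$ onto $\mathbb R^{2\bar M-1}$. For each $\mathcal A$, choose $\varphi_{\mathcal A}$ with mean $2$ under $\mathcal A$ and mean $-2$ under every other scheme. Use the pairs $(\psi_{\mathcal A},\varphi_{\mathcal A})$ in Section 4.2. Since $\psi_{\mathcal A}(\alpha)\ge c\alpha^2$, Proposition 2 gives the result.

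For sampling without replacement, keep $\delta$ fixed and take $m$ large. Then $\delta m\ge\bar M$, so $\bar\zeta>0$. As $m\to\infty$, the law of $\xi$ tends to its law under replacement. So does the law of $S$, because the series (6) has uniformly geometric tails in $L^1$. For large $m$, all the means therefore keep their signs and have modulus at least $1$. Proposition 2 applies again. ∎

**Theorem 2 (One Sample Against All Others)** *For every admissible $\psi$ there is a problem (1) in $\mathbb R^4$, with $F(x)=\frac12\|x-b\|^2$ and $\eta=1$, with the following property. For every $x_0$ and all step sizes in Assumption 1(c), under sampling with replacement,*
$$\mathbf E\|x_k-x^*\|^2\asymp\begin{cases}\alpha_k^2&\text{for ICPM},\\ \psi(\alpha_k)&\text{for MDPM}(M)\text{ and ICAPM}(M),\text{ for every }M\ge2.\end{cases}$$
*There is another such problem on which the two rates are exchanged.*

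**Proof** Choose $\varphi^{(0)}\in C_c^\infty(0,\infty)$ with $\varphi^{(0)}(1)=3$ and $\varphi^{(0)}(2)=-15$, vanishing at the other integers. By (14), its mean under MDPM($M$) is
$$(1-3^{-M})(3-15\cdot3^{-M}).$$
This equals $-4/3$ for $M=1$ and is at least $32/27$ for $M\ge2$.

Under ICAPM($M$) with $M\ge2$, $S$ has an atom at $1+\lfloor M/2\rfloor/M\in[\frac54,\frac74]$. Moreover, $S$ has the same law as $1+\xi S'$, where $S'$ is a copy of $S$ independent of $\xi$. This gives
$$\mathbf E|S-\tfrac32|\le\tfrac94\,\mathbf E|\xi-\tfrac13|\to0\qquad(M\to\infty).$$
Hence $P(S\in[\frac54,\frac74])$ is bounded below uniformly in $M\ge2$.

Add to $\varphi^{(0)}$ a large multiple of a nonnegative smooth function that is supported in $(1,2)$ and equals $1$ on $[\frac54,\frac74]$. This leaves the means under MDPM unchanged, and makes all the means under ICAPM($M$), $M\ge2$, at least $1$. Apply Proposition 2 with $J=1$ to the resulting $\varphi$. For the last assertion, use $-\varphi$. ∎

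**Special case when $\alpha_k=R/(k+1)$.** For $R\ge2$, Theorem 1 realizes any list of rates $k^{-\beta}$ with $1<\beta\le2$. Theorem 2 gives $k^{-2}$ for ICPM against $1/(k\log^2k)$ for every $M\ge2$. By Proposition 1, this gap is the largest possible for a smooth nondegenerate problem, up to the logarithms. Thus the $O(1/k)$ bound of [1] cannot be improved by any power of $k$ for any scheme. Restricting to problems on which ICPM converges like $k^{-2}$ does not change this for $M\ge2$.

**About other schemes.** On nested sets, projecting onto the intersection of the sampled sets is the same as MDPM. So is the polyhedral-set scheme of [2]: the projection onto the smallest sampled set lies in all the sampled supporting half-spaces. The conclusions for MDPM therefore hold for these two methods as well.

## 5 Convergence Stability

We return to general problems under Assumption 1. Sampling may be with or without replacement. We assume $B>0$ and $q>0$.

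### 5.1 Boundedness Probability

**Theorem 3 (Tail Bound)** *For every scheme and every $0<\theta<B^{-1}\log(1/q)$, there are constants $C_0,C_1$ such that*
$$P\big(e_k\ge C_0\sqrt{\alpha_k}+\tau\alpha_k\big)\le C_1k\exp(-\theta\tau)\qquad\text{for all }k\ge1,\ \tau\ge0.$$

**Proof** We use an exponential drift argument in the style of Hajek [15]. Choose $\kappa>0$ so large that
$$q\exp(\theta B)+\exp(\theta(B-\kappa c_0))\le1. \tag{15}$$
Put $C_0^2=4(A^2+2\kappa A)/\sigma$ and $\rho_k=C_0\sqrt{\alpha_k}$, and define
$$V_k=\frac{e_k-\rho_k}{\alpha_k}+\kappa\frac{d_k}{\rho_k}.$$
Let $k$ be large. By (2), $\alpha_k/\alpha_{k+1}\le1+\sigma\alpha_k\le2$ and $(1-\sigma\alpha_k)\alpha_k/\alpha_{k+1}\le1-\sigma\alpha_k/2$.

*Case $e_k\ge\rho_k$.* Let $\chi_k=d_k/e_k\in[0,1]$. From (4) and $e_{k+1}\le(e_k^2+e_{k+1}^2)/(2e_k)$,
$$\frac{e_{k+1}}{\alpha_{k+1}}\le\frac{e_k}{\alpha_k}-\frac\sigma2e_k+B\chi_k+\sigma B\alpha_k+A^2\frac{\alpha_k}{\rho_k}.$$
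From (5) and $d_k/\rho_k\ge\chi_k$,
$$\frac{d_{k+1}}{\rho_{k+1}}\le\frac{d_k}{\rho_k}-c_0I_k\chi_k+\sigma e_k\frac{\alpha_k}{\rho_k}+2A\frac{\alpha_k}{\rho_k}.$$
Since $\alpha_k/\rho_k=\rho_k/C_0^2$, we have $(A^2+2\kappa A)\alpha_k/\rho_k\le\sigma e_k/4$. The terms $\sigma B\alpha_k$ and $\kappa\sigma e_k\alpha_k/\rho_k$ are $o(e_k)$, uniformly over $e_k\ge\rho_k$. Also $\rho_k/\alpha_k$ increases with $k$. Therefore
$$V_{k+1}\le V_k+(B-\kappa c_0I_k)\chi_k.$$
The function $\chi\mapsto\mathbf E_k\exp(\theta(B-\kappa c_0I_k)\chi)$ is convex and equals $1$ at $\chi=0$. By (15), it is at most $1$ at $\chi=1$. Hence $\mathbf E_k\exp(\theta V_{k+1})\le\exp(\theta V_k)$.

*Case $e_k<\rho_k$.* Here $d_{k+1}\le e_{k+1}\le\rho_k+A\alpha_k$, and $\rho_k-\rho_{k+1}=O(\alpha_k\rho_k)$. So $V_{k+1}\le C$.

Together, the two cases give $\mathbf E\exp(\theta V_{k+1})\le\mathbf E\exp(\theta V_k)+C$ for large $k$. Each of the finitely many earlier $V_k$ is bounded, so $\mathbf E\exp(\theta V_k)\le C_1k$. The event in the theorem implies $V_k\ge\tau$, and Markov's inequality finishes the proof. ∎

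### 5.2 Exceeding Length

Following [1], define the exceeding length for an envelope constant $\Gamma$ by
$$T_{\rm ex}(\Gamma)=\inf\{k\ge0:\ e_k^2>\Gamma\alpha_k\}.$$

**Corollary 1 (Infinite Exceeding Length)** *For every scheme, including ICPM, $P(T_{\rm ex}(\Gamma)=\infty)\to1$ as $\Gamma\to\infty$. In particular, $\mathbf ET_{\rm ex}(\Gamma)=\infty$ for all large $\Gamma$.*

**Proof** For $\Gamma>\max(C_0^2,e_0^2/\alpha_0)$, Theorem 3 gives
$$P(T_{\rm ex}(\Gamma)<\infty)\le C_1\sum_{k\ge1}k\exp\big(-\theta(\sqrt\Gamma-C_0)\alpha_k^{-1/2}\big).$$
The series converges, and it tends to zero as $\Gamma\to\infty$ by dominated convergence. ∎

### 5.3 The Exact Tail Exponent

**Theorem 4 (Worst-Case Exponent)** *Let $\varrho_k\to0$ with $\varrho_k/\sqrt{\alpha_k}\to\infty$. Every scheme satisfies*
$$\limsup_{k\to\infty}\frac{\alpha_k}{\varrho_k}\log P(e_k\ge\varrho_k)\le-\frac{\log(1/q)}B. \tag{16}$$
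*For all $\sigma,B>0$ and $m\ge2$, there is a one-dimensional problem on which every scheme attains (16) as a limit. On this problem, no rule that takes a convex combination of the sampled projections has a better exponent.*

**Proof** Apply Theorem 3 with $\tau=(\varrho_k-C_0\sqrt{\alpha_k})/\alpha_k$. Since $\log k=o(\varrho_k/\alpha_k)$, letting $\theta$ increase to $B^{-1}\log(1/q)$ gives (16).

For the example, take
$$F(x)=\tfrac\sigma2x^2-Bx,\qquad X_1=(-\infty,0],\qquad X_2=\dots=X_m=\mathbb R.$$
Then $x^*=0$. Once $\sigma\alpha_k\le1$, the negative part of $x_k$ falls by at least $B\alpha_k$ per step until it vanishes. So $x_k\ge0$ for large $k$.

Fix $\varepsilon>0$ and let $n_k=\lceil(1+\varepsilon)\varrho_k/(B\alpha_k)\rceil$. Then $n_k=o(k)$ and $n_k\alpha_k\to0$. With probability $q^{n_k}$, the set $X_1$ is missed in all of the $n_k$ iterations before time $k$. These iterations are then pure gradient steps, whatever the weights. So for large $k$,
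$$x_k\ge(1-o(1))Bn_k\alpha_k\ge\varrho_k.$$
Hence $P(e_k\ge\varrho_k)\ge q^{n_k}$. Let $\varepsilon\to0$. ∎

**About parameters.** The exponent equals $B^{-1}M\log\frac m{m-1}$ with replacement, and $B^{-1}\log\frac m{m-M}$ without. It does not involve $\eta$ or $\sigma$. By this measure of stability, a larger sample helps in the worst case, but averaging has no advantage over the max-distance rule.

## 6 Conclusion

With exact gradients, the upper bounds of [1] do not rank the schemes by their actual speed. Any finite list of exponents in $(1,2]$ occurs on one problem with a quadratic objective and regularity constant $1$. The stability bounds, by contrast, can be improved to an infinite exceeding length at $M=1$ and an exact worst-case tail exponent.

The rate results are asymptotic. Their constants depend on the scheme, and the sets in the construction are not polyhedral. We have not shown that the integrability condition on admissible rates is necessary, so the narrow range between these rates and $\alpha_k$ itself is not settled here.
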